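# Probabilistic dominating set in trees and graphs of bounded pathwidth: hardness and the price of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

PROBABILISTIC MIN DOMINATING SET is known to be polynomial in trees when the degrees are logarithmic or the survival probabilities are all equal. We show that it is **NP**-hard in arbitrary trees of order $n$, even when every probability has $O(\log n)$ binary digits. We then give $(1+\varepsilon)$-approximation algorithms whose running time, up to a polynomial in the input size, is $\varepsilon^{-1/2}$ in trees and $\varepsilon^{-(w-1)/2}$ in graphs of any fixed pathwidth $w\ge2$. Each of these exponents is optimal, unless SUBSET SUM with $k$ items and target $T$ can be solved in time $T^{1-\delta}k^{O(1)}$ for some $\delta>0$.

## 1 Unreliable sensors and a priori dominating sets

In a wireless sensor network, some sensors are equipped as masters, and each of the others needs a master within range. When sensors fail, there is seldom time to redesign the network. Boria, Murat and Paschos [4] proposed choosing the masters in advance and repairing the choice by a fixed rule: surviving masters keep their role, and any surviving sensor left without a neighbouring master becomes one. The aim is to minimize the expected number of masters after the repair.

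Formally, let $G(V,E)$ be a graph of order $n$ and maximum degree $\Delta$, and let $\Gamma(v)$ be the set of neighbours of $v$. Each vertex $v$ survives independently with a rational probability $p_v\in[0,1]$, and we put $q_v=1-p_v$. The *functional* of a set $D\subseteq V$ is

$$\mathbb E(D)=\sum_{v\in D}p_v+\sum_{v\notin D}p_v\prod_{u\in\Gamma(v)\cap D}q_u. \tag{1}$$

The term indexed by $v$ is the *contribution* of $v$. PROBABILISTIC MIN DOMINATING SET asks for a dominating set minimizing (1). We write $\mathrm{opt}$ for this minimum and $L$ for the bit length of the instance. We set $p^*=\max_v p_v$ and assume $p^*>0$. The notation $O^*(\cdot)$ hides a polynomial in the input length.

**Lemma 1.** *Any $D\subseteq V$ can be extended in polynomial time to a dominating set without increasing (1). Moreover, $p^*\le\mathrm{opt}\le n$.*

*Proof.* An undominated vertex $v$ contributes $p_v$ both before and after it is added to $D$, and its addition raises no other contribution. The repaired set has at most $n$ vertices, and it is nonempty whenever a most reliable vertex survives. ∎

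For trees, [4] gives an $O^*(2^\Delta)$ algorithm, as well as a polynomial algorithm for equal probabilities. It does not settle the case of arbitrary trees. We study how far these algorithms can be improved and extended.

A *scheme of exponent $c$* is an algorithm that, given an instance and a positive integer $1/\varepsilon$, returns a dominating set of value at most $(1+\varepsilon)\,\mathrm{opt}$ in time $O^*(\varepsilon^{-c})$. We measure such schemes against the following hypothesis, which says that the classical dynamic program for SUBSET SUM has the best possible exponent.

> **(SS)** For no $\delta>0$ can SUBSET SUM with $k$ items and target $T$ be solved in time $T^{1-\delta}k^{O(1)}$.

Section 3 contains the lower bounds and Section 4 the algorithms. Together they give the following results.

- The problem is strongly **NP**-hard in trees.
- There is a scheme of exponent $1/2$ in trees, and one of exponent $(w-1)/2$ for each fixed pathwidth $w\ge2$. Under (SS), none of these exponents can be lowered.
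- Independently of (SS), an exponent below $(w-2)/2$ for some $w\ge3$ would give an exponential improvement over exhaustive search for CNF satisfiability, with no bound on clause length.
- Trees can be solved exactly in time $O^*(2^{\Delta/2})$. An $O^*(a^\Delta)$ algorithm for trees would solve SUBSET SUM in time $O^*(a^k)$.

## 2 A few words about earlier work

The closest work after [4] is by Choudhary, Cohen, Narayanaswamy, Peleg and Vijayaragunathan [5]. They study a different problem, in which edges fail and expected coverage is maximized under a budget. In trees they prove **NP**-hardness and give a scheme whose time is nearly linear in $1/\varepsilon$. Their reduction detects a prescribed sum through the unique extremum of a linear function combined with an exponential. We use the same device, and Goldberg and Rudolf [9] treat a related objective. In our problem there is no budget, and one number $p_v$ fixes both the price of a vertex and its usefulness. Our gadgets are built to separate these two roles.

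Encoding exact covers by products of primes is classical [8]. Ng et al. [15] showed that problems involving products can be strongly **NP**-hard and still have fully polynomial approximation schemes.

Compressing value functions is a standard way to approximate a dynamic program; see [10]. The size $\varepsilon^{-d/2}$ of our tables comes from Dudley's approximation of convex bodies [6], which we implement with Moreau envelopes [14]. Lemma 3 refines a search procedure of Arya, da Fonseca and Mount [2, Lemmas 14 and 15]. Their procedure multiplies the evaluation error by a constant, which we cannot afford over $n$ successive stages.

Abboud, Bringmann, Hermelin and Shabtay [1] derived (SS) from the Strong Exponential Time Hypothesis. A recent preprint [17] announces a refutation of the counting Exponential Time Hypothesis, which would also refute the strong one. We therefore assume neither. Our bounds on exponents are proved as unconditional reductions, and we know of no algorithm contradicting (SS). For satisfiability we start from the pathwidth formulation of Lampis [12]. We encode blocks of Boolean variables by integers, as Fomin et al. [7] do for integer programs.

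## 3 Hardness of probabilistic dominating set

Both constructions use the convex function $\varphi(y)=e^{-y}-1+y$, whose minimum is $\varphi(0)=0$. Taylor's formula gives

$$\varphi(y)\ge\rho^2/3\qquad\text{whenever } 0<\rho\le1 \text{ and } |y|\ge\rho. \tag{2}$$

By Lemma 1, we may minimize (1) over all vertex sets.

### 3.1 Trees

**Proposition 1.** PROBABILISTIC MIN DOMINATING SET *is **NP**-hard in trees, even when all probabilities are multiples of $1/K$ for a power of two $K\le n^{O(1)}$.*

*Proof.* We reduce from EXACT COVER BY 3-SETS [8], with $3m$ elements and $k\ge m$ triples. We may assume that $m$ is large. Label the elements by the first $3m$ odd primes, the largest being $P$, and take a power of two $K$ with $2P^3\le K<4P^3$. Thus $K=m^{O(1)}$.

Let $r_j\le1/2$ be the product of the labels in triple $j$, divided by $K$. Let $\lambda\le2^{-m}$ be the product of all labels, divided by $K^m$. For a set $S$ of triples, write $r(S)=\prod_{j\in S}r_j$. By unique factorization, $r(S)=\lambda$ if and only if $S$ is an exact cover.

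Put $c_j=\lambda\ln(1/r_j)$, so that $0<c_j\le2^{-m}\ln K<1/2$. Then

$$\sum_{j\in S}c_j+r(S)=\lambda(1-\ln\lambda)+\lambda\,\varphi\!\left(\ln\frac{\lambda}{r(S)}\right). \tag{3}$$

Both $\lambda$ and $r(S)$ are multiples of $K^{-k}$ in $(0,1]$. If they differ, their logarithms differ by at least $K^{-k}$. By (2), the last term of (3) is then at least $\gamma=K^{-3k}/3$.

In polynomial time, compute numbers $\hat c_j=\sum_{i\in I_j}2^{-i}\le1/2$ with $|\hat c_j-c_j|\le\gamma/(4k)$, where $I_j$ is a set of positive integers bounded by $O(k\log K)$. Build the following tree.

- The root has probability $1$. For each triple $j$, it has a child $u_j$ of probability $1-r_j$.
- The vertex $u_j$ has one child $s_j$, of probability $1$.
- For each $i\in I_j$, the vertex $s_j$ has a child $z_{ji}$ of probability $1$.
- The vertex $z_{ji}$ has $i$ children of probability $1/2$. Each of them has one leaf child of probability $1$, with which it forms a *pair*.

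Let $Z$ be the number of pairs. We claim that

$$\mathrm{opt}=Z+k+\min_S\Big(\sum_{j\in S}\hat c_j+r(S)\Big). \tag{4}$$

Take any $D$, and let $S=\{j:u_j\in D\}$. The root contributes at least $r(S)$, and each pair contributes at least $1$. For the group $\{s_j\}\cup\Gamma(s_j)$ there are two cases.

1. If $s_j$ or some $z_{ji}$ is in $D$, that vertex contributes $1$. When $j\in S$, the vertex $u_j$ adds $1-r_j\ge\hat c_j$.
2. Otherwise, $u_j$ and $s_j$ together contribute at least $1$, and each $z_{ji}$ contributes at least $2^{-i}$.

So the group contributes at least $1$, and at least $1+\hat c_j$ when $j\in S$. For a given $S$, all these bounds are attained by the set consisting of the upper vertex of every pair, the $u_j$ with $j\in S$, and the $s_j$ with $j\notin S$. This proves (4).

Let $\theta=Z+k+\lambda(1-\ln\lambda)$. By (3) and (4), $\mathrm{opt}\le\theta+\gamma/4$ if an exact cover exists, and $\mathrm{opt}\ge\theta+3\gamma/4$ otherwise. A rational threshold separating these values is computable in polynomial time. ∎

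### 3.2 Systems of equations as networks

Recall that a *path decomposition* is a sequence of vertex sets, called bags, such that every edge lies in a bag and every vertex lies in a nonempty interval of bags. The *pathwidth* is the least possible maximum bag size, minus one.

Consider integer equations $\sum_j a_{ij}x_j=b_i$ in variables $x_1,\dots,x_k\in\{0,1\}$. Suppose that equation $i$ comes with a nonempty interval $J_i\subseteq\{1,\dots,k\}$ outside which its coefficients vanish. The system has *width* $d$ if each $j$ belongs to at most $d$ of these intervals.

**Lemma 2.** *Fix $d\ge1$, and take a system of width $d$ with all $a_{ij},b_i\in\{0,\dots,N\}$, where $N\ge1$. In time $(k+\log N)^{O(1)}$ one can build an instance of pathwidth at most $d+1$ and an integer $1/\varepsilon=O(kN^2)$ such that the value of any $(1+\varepsilon)$-approximate solution decides whether the system is solvable. For a single equation with $J_1=\{1,\dots,k\}$, the graph is a tree made of $k$ paths of length three with a common end.*

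*Proof.* We use real probabilities and round them at the end. Put $\rho=1/(4dN)$ and $A_j=\rho\sum_i a_{ij}\le1/4$.

For each equation $i$, create a *hub* $h_i$ of probability $e^{\rho b_i}/8<1/6$. For each variable $j$, create a star whose centre $s_j$ has probability $1$ and whose leaves are:

- for each $i$ with $j\in J_i$, a vertex $u_{ij}$ of probability $1-e^{-\rho a_{ij}}$, which is also joined to $h_i$;
- one further vertex, of probability $\beta_j$.

We choose $\beta_j$ so that

$$\sum_i(1-e^{-\rho a_{ij}})+\beta_j+(1-\beta_j)e^{-A_j}=1+\frac{A_j}{8}. \tag{5}$$

If $A_j=0$, take $\beta_j=0$. Otherwise (5) reads $\beta_j(1-e^{-A_j})=A_j/8-R_j$, where

$$R_j=\sum_i(1-e^{-\rho a_{ij}})-(1-e^{-A_j}).$$

We have $0\le R_j\le A_j^2/2\le A_j/8$ and $1-e^{-A_j}\ge7A_j/8$. Hence $0\le\beta_j\le1/7$.

The graph has $n=O(k)$ vertices. For $j=1,\dots,k$ and each leaf $u$ of star $j$, list the bag $\{h_i:j\in J_i\}\cup\{s_j,u\}$. This shows that the pathwidth is at most $d+1$.

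We now normalize an arbitrary set $D$ without increasing (1).

1. If $s_j\in D$, remove each leaf $u$ of its star from $D$. The contribution of $u$ falls from $p_u$ to $0$, and that of its hub, if it has one, rises by at most $p_u$.
2. If $s_j\notin D$, add each missing leaf $u$ of its star. The contribution of $u$ rises by at most $p_u/6$. That of $s_j$ falls by at least $p_u(1-\beta_j)e^{-A_j}\ge p_u\cdot\frac67\cdot\frac34$, and no other contribution rises.
3. Every leaf is now in $D$ or has contribution $0$ because of its centre. We may therefore remove all hubs from $D$.

A normalized set is determined by $S=\{j:s_j\notin D\}$, and every $S$ occurs. A star contributes $1$ if $j\notin S$. By (5), it contributes $1+A_j/8$ if $j\in S$. With $y_i=\rho\big(\sum_{j\in S}a_{ij}-b_i\big)$, hub $i$ contributes $e^{-y_i}/8$. Summing gives

$$\mathbb E(D)=\theta+\frac18\sum_i\varphi(y_i),\qquad\text{where } \theta=k+\frac18\sum_i(1+\rho b_i).$$

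So $\mathrm{opt}=\theta$ if the system is solvable. Otherwise, (2) gives $\mathrm{opt}\ge\theta+\gamma$ with $\gamma=\rho^2/24$.

Replace each probability by a dyadic number in $[0,1]$ within $\gamma/(8n^2)$ of it. Each of the $n$ terms of (1) has at most $n$ factors, all in $[0,1]$, so every value $\mathbb E(D)$ moves by at most $\gamma/8$. Take $\varepsilon=\gamma/(4n)$. Since $\mathrm{opt}\le n$, a $(1+\varepsilon)$-approximate solution has value at most $\theta+3\gamma/8$ if the system is solvable, and at least $\theta+7\gamma/8$ otherwise. ∎

A single equation is an instance of SUBSET SUM, which gives the following.

**Corollary 1.** *The problem is **NP**-hard in trees of pathwidth $2$. An exact $O^*(a^\Delta)$ algorithm for trees would solve* SUBSET SUM *with $k$ items in time $O^*(a^k)$.*

### 3.3 Lower bounds on the exponent

**Proposition 2.** *Fix $w\ge2$. A scheme of exponent $c$ for pathwidth at most $w$ yields an algorithm for* SUBSET SUM *running in time $T^{2c/(w-1)}(k+\log T)^{O(1)}$. For $w=2$, a scheme for trees suffices.*

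*Proof.* Discard the items larger than $T$. Let $d=w-1$ and $R=\lfloor T^{1/d}\rfloor+1$. Write item $j$ as $\sum_{i=1}^d a_{ij}R^{i-1}$ with $0\le a_{ij}<R$. A set of items sums to $T$ exactly when its digit sums $b_1,\dots,b_d\in\{0,\dots,kR-1\}$ satisfy $\sum_i b_iR^{i-1}=T$.

In such a vector, $b_1,\dots,b_{i-1}$ determine $b_i$ modulo $R$. There are thus at most $k^d$ vectors, and we can list them. Each gives a system of $d$ equations, hence of width $d$, with $N=kR$. Lemma 2 decides this system with $1/\varepsilon=O(k^3T^{2/d})$. When $d=1$, the graph is a tree. ∎

The next reduction loses $1/2$ in the exponent but does not involve SUBSET SUM. The *primal graph* of a CNF formula joins two variables when they share a clause.

**Proposition 3.** *Fix $w\ge3$. A scheme of exponent $c$ for pathwidth at most $w$ yields an $O^*(2^{2c\kappa/(w-2)})$ satisfiability algorithm for CNF formulas given with a path decomposition of the primal graph into bags of size at most $\kappa$. In particular, $\kappa$ may be the number of variables.*

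*Proof.* Put $r=w-2$ and $\ell=\lceil\kappa/r\rceil$. Let the bags be $Y_1,\dots,Y_m$, and set $Y_{m+1}=\emptyset$. The variables of a clause form a clique and so share a bag. By repeating bags, we assign each clause a bag of its own.

Greedily give each variable $v$ a slot $(i(v),l(v))\in\{1,\dots,r\}\times\{0,\dots,\ell-1\}$, so that variables in a common bag have different slots. Create a copy $x_{v,t}$ of each $v\in Y_t$. For $t\le m$ and $i\le r$, equation $(t,i)$ is

$$\sum_{v\in Y_t\cap Y_{t+1},\ i(v)=i}2^{l(v)}(x_{v,t}-x_{v,t+1})=0.$$

These equations hold exactly when all copies of each variable agree. Their left sides have absolute value below $2^\ell$.

Suppose that a clause with $g\ge1$ literals is assigned to $Y_t$. It is satisfied exactly when its literals, evaluated on the copies $x_{v,t}$, and $g-1$ new binary variables can sum to $g$. Add $2^\ell$ times this equation to equation $(t,1)$. The resulting equation holds if and only if both do.

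Put $x_{v,t}$ in block $(t,i(v))$, and put the new variables of the clause of $Y_t$ in block $(t,1)$. Pad empty blocks with a dummy variable, and order the blocks lexicographically. Equation $(t,i)$ is supported on at most $r+1$ consecutive blocks, starting with block $(t,i)$. The width is therefore $r+1=w-1$.

It remains to remove negative numbers. For an equation $\sum_{j\in J}a_jx_j=b$ with interval $J$, let $\mu=1+|b|+\sum_j|a_j|$. Replace the equation by

$$\sum_{j\in J}(\mu+a_j)x_j+\mu\sum_{j\in J}x'_j=\mu|J|+b,$$

where the $x'_j$ are new binary variables placed in its first block. Reduction modulo $\mu$ shows that the new equation implies the old one. Conversely, we may take $x'_j=1-x_j$. Make all these replacements simultaneously. The width is unchanged, and Lemma 2 applies with $N=O^*(2^\ell)$. Thus $1/\varepsilon=O^*(2^{2\kappa/r})$. ∎

## 4 Approximation schemes for PROBABILISTIC MIN DOMINATING SET

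### 4.1 Dynamic programs with concave values

Fix $d\ge1$. Call a function on $[0,1]^d$ *admissible* if it is the minimum of finitely many affine functions with gradients in $[0,1]^d$. Storing such a function on a uniform grid with error $\eta$ takes about $\eta^{-d}$ values. We will store about $\eta^{-d/2}$ values of a smoothed function instead.

All errors below are absolute. For $0<\eta\le1$ and $\xi\ge0$, put $\Lambda=\big((1+\xi/\eta)\log(2/\eta)\big)^d$.

**Lemma 3.** *Let $f$ be convex on $[0,1]^d$ or $[-1,1]^d$, and $3$-Lipschitz in each variable. If $f$ can be evaluated with error at most $\xi$, then $O(\Lambda)$ evaluations give $\min f$ with error at most $\xi+d\eta$.*

*Proof.* First let $d=1$, and put $s=5+\lceil8\xi/\eta\rceil$. Start with the whole domain as the interval $I$. In each round, evaluate $f$ at $s+1$ equally spaced points of $I$, including its ends. Let $x$ have the least reported value, and replace $I$ by $I\cap[x-|I|/4,\,x+|I|/4]$. Stop after a round that began with $|I|\le\eta/3$, and return the least value reported in any round. There are $O(\log(2/\eta))$ rounds.

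Let $x^*$ be a minimizer and $f^*=f(x^*)$. The output is at least $f^*-\xi$. It thus suffices to find an evaluated point $z$ with $f(z)\le f^*+\eta$. If $x^*$ lies in the interval of the last round, any point of that round will do.

Otherwise, some round has $x^*\in I$ and $|x-x^*|>|I|/4$. Among its points on the segment from $x^*$ to $x$, let $z$ be closest to $x^*$. Then $|z-x^*|\le|I|/s$ and $f(x)\le f(z)+2\xi$. By convexity,

$$f(z)-f^*\le\frac4s\big(f(x)-f^*\big)\le\frac4s\big(f(z)-f^*+2\xi\big).$$

Hence $f(z)-f^*\le8\xi/(s-4)\le\eta$.

For $d>1$, apply this to $x_1\mapsto\min_{x_2,\dots,x_d}f$. That function is convex and $3$-Lipschitz, and by induction it can be evaluated with error $\xi+(d-1)\eta$. ∎

**Lemma 4.** *Suppose that an admissible function $F$ on $[0,1]^d$ can be evaluated with error at most $\xi$. With $O(\eta^{-d/2}\Lambda)$ evaluations one can build a table of multiples of $\eta$ from which, using $O(\Lambda)$ operations and no further evaluations, $F$ can be recovered at any point with error at most $\xi+4d\eta$.*

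*Proof.* Define

$$H(y)=\max_{Q'\in[0,1]^d}\Big(F(Q')-\tfrac12\|Q'-y\|^2\Big).$$

The function $H$ is concave, being a partial maximum of a jointly concave function. For $Q\in[0,1]^d$, put $H_Q(y)=H(y)+\frac12\|Q-y\|^2$. This is a maximum of affine functions of $y$ with gradients $Q'-Q$. It is therefore convex and $1$-Lipschitz in each variable. We claim that

$$F(Q)=\min_{y\in[-1,1]^d}H_Q(y). \tag{6}$$

Taking $Q'=Q$ shows that $H_Q(y)\ge F(Q)$. Conversely, let $g$ be the gradient of an affine piece attaining $F(Q)$, and take $y=Q-g\in[-1,1]^d$. For every $Q'$,

$$F(Q')-\tfrac12\|Q'-y\|^2\le F(Q)+\langle g,Q'-Q\rangle-\tfrac12\|Q'-Q+g\|^2\le F(Q)-\tfrac12\|g\|^2.$$

So $H_Q(y)\le F(Q)$, which proves (6).

Lay a grid of step $1/\lceil\eta^{-1/2}\rceil$ on $[-1,1]^d$. At each grid point, compute $H$ by applying Lemma 3 to the negative of the maximized function, and round to a multiple of $\eta$. The error is at most $\xi+2d\eta$.

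For an arbitrary $y\in[-1,1]^d$, let $Y$ be a random corner of its grid cell, with independent coordinates and mean $y$. Jensen's inequality, applied to the concave $H$ and the convex $H_Q$, gives

$$H(y)-\tfrac12\mathbf E\|Y-y\|^2\le\mathbf E\,H(Y)\le H(y).$$

Since $\mathbf E\|Y-y\|^2\le d\eta$, this weighted average of $2^d$ table entries evaluates $H(y)$, and hence $H_Q(y)$, with error at most $\xi+3d\eta$. Applying Lemma 3 to (6) completes the proof. ∎

A *program* is a digraph with layers $0,\dots,m$, in which each node outside the last layer has one or two arcs to the next layer. A node $z$ has a *dimension* $d_z$ and carries a vector $Q\in[0,1]^{d_z}$. Layer $0$ consists of one node of dimension $0$. Following an arc $a=(z,z')$ costs $c_a(Q)$ and replaces $Q$ by $U_a(Q)\in[0,1]^{d_{z'}}$, where $c_a$ and $U_a$ are rational affine maps. Call $z$ *large* if $d_z>d$. We require two properties.

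1. The cost of any path from $z$ to the last layer, as a function of the vector at $z$, has gradient in $[0,1]^{d_z}$.
2. Each large node has at most one arc to a large node.

**Lemma 5.** *In a program of bit length $L'$, for $0<\varepsilon\le1$, a path from the first layer to the last whose cost exceeds the minimum by at most $\varepsilon$ can be found in time $\varepsilon^{-d/2}(L'+\log(1/\varepsilon))^{O(1)}$.*

*Proof.* Let $F_z(Q)$ be the least remaining cost at $z$. By property 1, it is admissible. It vanishes in the last layer, and elsewhere

$$F_z(Q)=\min_{a=(z,z')}\big(c_a(Q)+F_{z'}(U_a(Q))\big). \tag{7}$$

Set $\eta=\varepsilon/(8dm^2)$ and process the layers backwards. At each node, (7) gives a procedure evaluating $F_z$ with no more error than in the next layer. If $z$ is large, keep this procedure. Otherwise, replace it by the table of Lemma 4 in dimension $d_z$, or by a single rounded value if $d_z=0$. The error in layer $i$ is at most $4d\eta(m-i)\le\varepsilon/(2m)$.

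By property 2, an evaluation at a large node follows a single chain of large nodes and consults $O(m)$ tables. We always have $\xi/\eta\le4dm$, so $\Lambda$ is polynomial in $m$ and $\log(1/\varepsilon)$. All numbers have polynomial length, because table entries are rounded and each point produced by Lemma 3 passes through at most $m$ affine maps. This gives the time bound.

Finally, walk forwards, always taking the arc with the least estimated value in (7). Each of the $m$ choices loses at most $\varepsilon/m$. ∎

In what follows we may assume $\log_2(1/\varepsilon)\le2n$. Otherwise exhaustive search already runs in time $O^*(\varepsilon^{-1/2})$.

### 4.2 Trees

**Proposition 4.** *In trees,* PROBABILISTIC MIN DOMINATING SET *has a scheme of exponent $1/2$, and it can be solved exactly in time $O^*(2^{\Delta/2})$.*

*Proof.* We use the recursion of [4], simplified by Lemma 1. Root the tree. For $a,b\in\{0,1\}$, let $W_v(a,b)$ be the least total contribution of the subtree of $v$, where $a$ indicates whether $v\in D$ and $b$ whether its parent is in $D$. At the root, $b=0$. With $u$ ranging over the children of $v$, and $S$ over sets of children,

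$$W_v(1,b)=p_v+\sum_u\min_aW_u(a,1),$$

$$W_v(0,b)=\sum_uW_u(0,0)+\min_S\Big(\sum_{u\in S}c_u+\beta\prod_{u\in S}q_u\Big). \tag{8}$$

Here $c_u=W_u(1,0)-W_u(0,0)$. The number $\beta\le p^*$ is $p_v$, multiplied by the failure probability of the parent if $b=1$.

After division by $p^*$, the minimization in (8) is a program with $d=1$. Its first arc sets $Q=1$. Each child $u$ gives two parallel arcs: one does nothing, and the other pays $c_u/p^*$ and multiplies $Q$ by $q_u$. The last arc pays $\beta Q/p^*$.

Proceed from the leaves upwards, using in place of $W_u$ the exact values of the partial solutions already found. Solve each program by Lemma 5 with error $\varepsilon/n$. By induction, the excess in a subtree of order $n'$ is at most $n'\varepsilon p^*/n$. The total excess is at most $\varepsilon p^*\le\varepsilon\,\mathrm{opt}$, and Lemma 1 makes the solution dominating.

For the exact algorithm, split the children into two halves, as in [11]. Each subset $S_1$ of the first half defines a line $Q\mapsto\sum_{u\in S_1}c_u+Q\prod_{u\in S_1}q_u$. Sort these lines by slope and compute their lower envelope. For each subset $S_2$ of the second half, a binary search at $Q=\beta\prod_{u\in S_2}q_u$ finds the best $S_1$. This solves (8) in time $O^*(2^{\Delta/2})$. ∎

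### 4.3 Graphs of bounded pathwidth

The natural program for pathwidth $w$ has dimension $w$. The domination constraint lets us avoid tables in that dimension, and this saving is what makes the exponent match Proposition 2.

**Proposition 5.** *For each fixed $w\ge2$,* PROBABILISTIC MIN DOMINATING SET *has a scheme of exponent $(w-1)/2$ in graphs of pathwidth at most $w$. In graphs of pathwidth $1$, it is polynomial.*

*Proof.* For fixed $w$, a path decomposition with bags of size at most $w+1$ can be computed in linear time [3]. Order the vertices $v_1,\dots,v_n$ by their first bags. Let $B_i$ consist of those among $v_1,\dots,v_i$ that have a neighbour among $v_{i+1},\dots,v_n$. The first bag of $v_{i+1}$ contains $B_i$, so $|B_i|\le w$.

Layer $i$ of the program has a node $(i,X)$ for each $X\subseteq B_i$, where $X$ stands for $D\cap B_i$. This node has a coordinate $Q_v$ for each $v\in B_i\setminus X$. The coordinate stands for the product of the failure probabilities of the neighbours of $v$ selected so far. The outgoing arcs decide the status of $u=v_{i+1}$, all of whose earlier neighbours lie in $B_i$.

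- The arc that *selects* $u$ pays $p_u/p^*$, multiplies $Q_v$ by $q_u$ for each $v\in\Gamma(u)\cap(B_i\setminus X)$, and adds $u$ to $X$.
- The arc that *rejects* $u$ creates the coordinate $Q_u=\prod_{v\in\Gamma(u)\cap X}q_v$. We omit this arc if $u\notin B_{i+1}$ and $\Gamma(u)\cap X=\emptyset$, since $u$ would remain undominated.

On either arc, every coordinate $Q_v$ with $v\notin B_{i+1}$ is then dropped at a cost of $p_vQ_v/p^*$, and $X$ is restricted to $B_{i+1}$.

Each complete path describes a set $D$ and costs $\mathbb E(D)/p^*$. Every dominating set is described by some path. Along a path to the last layer, the coefficient of $Q_v$ is $p_v/p^*$ times a product of failure probabilities. So property 1 holds.

Take $d=w-1$. A node $(i,X)$ is large only if $|B_i|=w$ and $X=\emptyset$. At such a node, if $u\in B_{i+1}$, the selecting arc leads to a node with nonempty $X$, which is not large. If $u\notin B_{i+1}$, the rejecting arc was omitted. So property 2 holds.

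Lemmas 5 and 1 now give a dominating set of value at most $\mathrm{opt}+\varepsilon p^*\le(1+\varepsilon)\,\mathrm{opt}$ in time $O^*(\varepsilon^{-(w-1)/2})$.

When $w=1$, the same argument shows that a node of positive dimension has at most one arc to another such node. At nodes of dimension $0$, each $F_z$ is a single number, and (7) computes these numbers exactly in polynomial time. ∎

Propositions 2, 4 and 5 give the announced result.

**Corollary 2.** *Under* (SS), *the least exponent of a scheme for* PROBABILISTIC MIN DOMINATING SET *is exactly $1/2$ in trees, and exactly $(w-1)/2$ in graphs of pathwidth at most $w$, for every fixed $w\ge2$.*

## 5 Conclusion

Unless **P** = **NP**, the polynomial algorithms of [4] cannot be extended to all trees, even when the probabilities have few digits. Near-optimal solutions remain accessible. Under (SS), we have determined how their cost grows with the accuracy, both in trees and at every fixed pathwidth.

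Two questions remain. The first is the best exponent at bounded treewidth, where a dynamic program must merge two large families of partial solutions and Lemma 5 does not apply. The second concerns exact solution in trees. The bound $2^{k/2}$ for SUBSET SUM has recently been beaten [13, 16], and we do not know whether the bound $2^{\Delta/2}$ of Proposition 4 can be beaten as well.
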